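\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\rnd}[1]{\lfloor #1 \rceil}
\newcommand{\qedbox}{\hfill$\blacksquare$\smallskip}

\begin{document}

\title{Global Stability of Encrypted Observer-based Control with a Fixed Modulus and Predetermined Quantization Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies encrypted observer-based control of linear continuous-time systems when all quantization gains are fixed before operation. Nguyen, Nguyen, Lee and Ahn gave a criterion for global asymptotic stability in this setting, using a model in which plaintexts never overflow. Under a finite modulus, no gain sequence admitted by that criterion globally stabilizes an exponentially unstable plant. We prove that global stability is nevertheless attainable with a fixed modulus, predetermined gains and no bound on the initial state. If the linear sampled loop with rounded coefficients is Schur stable and the modulus exceeds an explicit bound, then two copies of the controller, restarted at prescribed times, give global asymptotic stability at every exponential rate below that of the linear loop. One copy suffices if the linear loop decays faster than the plant grows. We also determine the cost in overshoot. For an exponentially unstable plant with a controllable and observable sampled model, $M$ copies and a large plaintext modulus $p$, the optimal overshoot from large initial states is $\|x(0)\|^{1+\Theta(1/(M\log p))}$. As in the original scheme, the observer state is re-encrypted at each step. All estimates are measured from the start of the gain schedule.
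\end{abstract}

\section{Introduction}
A controller hosted on a cloud server handles measurements and model parameters that the owner of the plant may wish to keep secret. Homomorphic encryption lets the server evaluate the control law without seeing either \cite{kogiso,darup}. Since the cryptosystems involved compute with integers modulo a fixed number, every signal has to be multiplied by a quantization gain and rounded. A small gain loses accuracy, while a large one causes overflow.

With constant gains, dynamic encrypted controllers can run indefinitely with a small residual error \cite{murguia,kim}. Exact convergence has been obtained with time-varying gains, in two ways. In the first, the gain reacts to the signals. The work \cite{kishida} adapts the zooming method of \cite{brockett}, in which the measurements decide when the gain changes. State-dependent gains are also used in \cite{teranishi} and in the recent overflow analysis \cite{park} for learning-with-errors (LWE) encryption. Global results for unencrypted quantized control, such as \cite{liberzon,zamani}, likewise adjust the quantizer to the data. In the second way, the gain follows a prescribed geometric sequence \cite{kim2,feng}. In particular, \cite{feng} achieves asymptotic tracking with a finite modulus and without re-encryption, but it assumes a known bound on the initial state.

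The closest work to ours is that of Nguyen, Nguyen, Lee and Ahn \cite{nguyen}, who aim at global stability of a continuous-time plant with gains that do not depend on the signals. Their main result \cite[Theorem 3]{nguyen} assumes linear matrix inequalities (LMIs) for the sampling interval and a sufficiently large gain $\Lambda$ for the coefficients. It asserts global asymptotic stability when the signal gains satisfy $\sum_k\Lambda_k^{-2}<\infty$, and at least one visit to a bounded set when $\Lambda_k$ is constant.

However, that theorem treats encryption followed by decryption as a quantizer of unlimited range. With an actual modulus, its gains make the control input uniformly bounded, so large initial states of an exponentially unstable plant escape to infinity. To our knowledge, no existing result for encrypted control combines a fixed modulus, predetermined gains and arbitrary initial states. This paper obtains all three. Its contributions are the following.
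\begin{itemize}
\item[1)] We prove global asymptotic stability, with exponential convergence, for the encrypted loop including overflow and encryption noise (Theorem~\ref{thm:main}). The LMIs are replaced by Schur stability of the linear sampled loop, and the modulus has to exceed an explicit bound that does not involve the initial state. Two copies of the controller of \cite{nguyen} attain every rate below that of the linear loop. If the linear loop decays faster than the plant grows, it is enough to change the sequence $\Lambda_k$ in the original controller.
\item[2)] Under the same assumptions, two copies whose gains never exceed $\Lambda_*$ bring every solution into a ball of radius $O(1/\Lambda_*)$ and keep it there. This holds under disturbances of size up to $1/\Lambda_*$.
\item[3)] For exponentially unstable plants, we show that predetermined gains force an overshoot exponent of at least $1+\Omega(1/(M\log p))$, where $M$ is the number of copies and $p$ is the plaintext modulus. The bound holds whatever the server computes (Theorem~\ref{thm:lower}). If the sampled plant is controllable and observable and $p$ is large, our design attains this order in $M$ and $p$ simultaneously (Theorem~\ref{thm:opt}).
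\end{itemize}

The design makes no attempt to prevent or detect overflow. A copy whose quantizer is much too fine overflows, but the modulus keeps its output small. A copy whose quantizer is much too coarse sees only zeros and returns zero. The outputs can therefore be added, and the copy at the right scale takes control without being selected. The controller and its re-encryption step come from \cite{nguyen,kim}, and zooming in comes from \cite{brockett}. Restarting over geometrically growing intervals is a standard device in search problems \cite{baeza}. Our lower bound applies the covering argument of data-rate theory \cite{nair,tatikonda} at many scales at once. It is related to the impossibility of finite-gain stabilization by finite-set feedback \cite{martins}.

\textbf{Notations:}
We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\rho(\cdot)$ for the spectral radius. The symbol $\rnd{\cdot}$ means rounding to a nearest integer, and $[a]_p$ is the residue of the integer $a$ modulo $p$ in $[-p/2,p/2)$. Both act entrywise. We put $\ln^+a=\max\{0,\ln a\}$. The letter $c$ denotes a positive constant that may change between occurrences and never depends on the time, the initial state or the disturbance.

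\section{Preliminaries}

\subsection{Encryption}
We use the LWE-based scheme of \cite{kimintro}, with the multiplication of \cite{gsw}. Fix a plaintext modulus $p\ge2$, an integer $G\geq1$, the ciphertext modulus $q=Gp$ and a key $\mathsf{s}\in\Zbb_q^\nu$. The phase of $\mathbf{c}\in\Zbb_q^{\nu+1}$ is $\phi(\mathbf{c})=[1,-\mathsf{s}^\top]\mathbf{c}\bmod q$. We say that $\mathbf{c}$ encrypts the integer $a$ with error $e$ if $\phi(\mathbf{c})\equiv Ga+e \pmod q$.
\begin{itemize}
\item \textbf{Encryption:} $\Enc(a)=[Ga+\mathsf{s}^\top b+e,\ b^\top]^\top\bmod q$, where $b\in\Zbb_q^\nu$ is uniform and $e$ is a random integer with $|e|\le\bar e$.
\item \textbf{Decryption:} $\Dec(\mathbf{c})=[\rnd{\phi(\mathbf{c})/G}]_p$. This equals $[a]_p$ whenever $\mathbf{c}$ encrypts $a$ with an error of magnitude less than $G/2$.
\end{itemize}
Adding ciphertexts adds both the messages and the errors.

For multiplication, fix a base $\omega\ge2$, and let $d=\lceil\log_\omega q\rceil$ and $H=[I,\omega I,\dots,\omega^{d-1}I]$. Let $\mathcal{D}(\mathbf{c})$ be the vector of base-$\omega$ digits with $H\mathcal{D}(\mathbf{c})=\mathbf{c}$. A multiplier is encrypted as $\Enc'(a)=aH+\mathbf{O}\bmod q$, where the columns of $\mathbf{O}$ are fresh encryptions of zero. The product $\Enc'(a)\odot\mathbf{c}=\Enc'(a)\mathcal{D}(\mathbf{c})\bmod q$ has phase
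\begin{align}
a\phi(\mathbf{c})+e' \bmod q,\qquad |e'|\le\bar e'\triangleq d(\nu+1)\omega\bar e. \label{eq:prod}
\end{align}
Matrix-vector products are formed from these scalar operations.

\subsection{Quantization}
For a gain $\Theta>0$, let $Q_\Theta(x)=\rnd{\Theta x}/\Theta$. For every vector $x$,
\begin{align}
\|Q_\Theta(x)-x\|\le\frac{1}{2\Theta},\qquad \|Q_\Theta(x)\|\le2\|x\|. \label{eq:quant}
\end{align}
The second inequality follows from the first, because $Q_\Theta(x)=0$ when $2\Theta\|x\|<1$.

\subsection{Sampled-data observer-based controller}
The plant is
\begin{align}
\dot x(t)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t), \label{eq:plant}
\end{align}
with $x\in\Rbb^n$, $u\in\Rbb^m$, $y\in\Rbb^r$ and a measurable disturbance satisfying $\|w(t)\|\le\bar w$. It is sampled at $t_k=kh$, and we write $x_k=x(t_k)$ and $y_k=y(t_k)$. Given feedback and observer gains $K$ and $L$, put $\Gamma=\int_0^he^{A\tau}d\tau$, $A_d=e^{Ah}$, $B_d=\Gamma B$ and $L_d=\Gamma L$. The controller to be encrypted is
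\begin{align}
\chi_{k+1}=A_d\chi_k+B_du_k+L_d(y_k-C\chi_k),\quad u_k=K\chi_k. \label{eq:obs}
\end{align}

Let $z(t)$ denote the state of a closed loop, controller included. Throughout, $Z=\|z(0)\|$.

\begin{Definition}\label{def}
Let $\sigma>0$ and $\kappa\ge1$. A closed loop is $(\sigma,\kappa)$-stable if there is a constant $c$ such that, for $w=0$, all $z(0)$ and all $t\ge0$,
\begin{align}
\|z(t)\|\le c\,e^{-\sigma t}\max\{Z^{\kappa},Z^{1/\kappa}\}. \label{eq:def}
\end{align}
We call $\kappa$ the overshoot exponent.
\end{Definition}

For any $\kappa$, \eqref{eq:def} gives Lyapunov stability and global attractivity from the initial time $0$, that is, global asymptotic stability. The case $\kappa=1$ is the usual exponential estimate. The next lemma is a convenient way to verify \eqref{eq:def}.

\begin{Lemma}\label{lem:interp}
Let $\alpha,b>0$ and $\sigma'>\sigma>0$. Suppose that all solutions satisfy $\|z(t)\|\le cZe^{\alpha t}$ for $t\ge0$, and $\|z(t)\|\le ce^{-\sigma't}$ for $t\ge c+b\ln^+Z$. Then \eqref{eq:def} holds with
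\begin{align*}
\kappa=1+(\alpha+\sigma)\max\{b,\ 1/(\sigma'-\sigma)\}.
\end{align*}
\end{Lemma}

\textit{Proof:} Let $Z\ge1$. Up to time $c+b\ln Z$, the first bound gives $e^{\sigma t}\|z(t)\|\le cZ^{1+(\alpha+\sigma)b}$. Afterwards the second gives $e^{\sigma t}\|z(t)\|\le c$.

Let $Z\le1$. By the first bound, the second one extends to all $t\ge0$ with a larger constant. Take the geometric mean of the two bounds, with weight $\theta=(\sigma'-\sigma)/(\alpha+\sigma')$ on the first. This yields $\|z(t)\|\le cZ^\theta e^{-\sigma t}$, and $\theta\ge1/\kappa$. \qedbox

\section{Proposed Multiscale Encrypted Control}
This section describes the controller and then derives an exact real-valued model of it, in which overflow is retained.

\subsection{Observer-based secure control scheme}
As in \cite{nguyen}, the coefficients are quantized with a static gain $\Lambda>0$, and the server stores
\begin{align*}
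&\mathbf{A}_d=\Enc'(\rnd{\Lambda^2A_d}),\quad \mathbf{B}_d=\Enc'(\rnd{\Lambda B_d}),\\
&\mathbf{L}_d=\Enc'(\rnd{\Lambda L_d}),\quad \mathbf{C}=\Enc'(\rnd{\Lambda C}),\\
&\mathbf{K}=\Enc'(\rnd{\Lambda K}).
\end{align*}
It runs $M\ge1$ copies of \eqref{eq:obs} that share these matrices. Copy $i$ has its own state $\chi^i_k$ and its own gains $\Lambda^i_k>0$. The gains are \emph{predetermined}: the same sequences are used for all initial states and disturbances.

At time $t_k$, the plant sends $\mathbf{y}^i_k=\Enc(\rnd{\Lambda\Lambda^i_ky_k})$ and $\boldsymbol{\chi}^i_k=\Enc(\rnd{\Lambda^i_k\chi^i_k})$. The server returns
\begin{subequations}\label{eq:enc}
\begin{align}
\mathbf{u}^i_k&=\mathbf{K}\odot\boldsymbol{\chi}^i_k,\\
\hat{\boldsymbol{\chi}}^{i}_{k+1}&=\mathbf{A}_d\odot\boldsymbol{\chi}^i_k+\mathbf{B}_d\odot\mathbf{u}^i_k
+\mathbf{L}_d\odot(\mathbf{y}^i_k-\mathbf{C}\odot\boldsymbol{\chi}^i_k).
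\end{align}
\end{subequations}
The plant computes
\begin{align}
u^i_k=\frac{\Dec(\mathbf{u}^i_k)}{\Lambda\Lambda^i_k},\qquad
\chi^i_{k+1}=\frac{\Dec(\hat{\boldsymbol{\chi}}^{i}_{k+1})}{\Lambda^2\Lambda^i_k} \label{eq:dec}
\end{align}
and applies $u(t)=\sum_{i=1}^Mu^i_k$ on $[t_k,t_{k+1})$.

Finally, choose an integer $\vartheta\ge2$ and let $T_j=\vartheta^jh$ for $j\ge0$. We call $[T_j,T_{j+1})$ \emph{epoch} $j$. Whenever $t_k=T_j$, the plant \emph{resets} every $\chi^i_k$ to zero in place of the decrypted value. Gains will be specified epoch by epoch, and we set $\Lambda_0^i=\Lambda_1^i$. With $M=1$ and no resets, this is the scheme of \cite{nguyen}, except that the subtraction in \eqref{eq:enc} is done before the digit decomposition.

\subsection{Closed-loop formulation with overflow}
Let $\bar A_d=Q_{\Lambda^2}(A_d)$, and let $\bar B_d,\bar L_d,\bar C,\bar K$ be the images of $B_d,L_d,C,K$ under $Q_\Lambda$. Define
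\begin{align}
F=\bar A_d+\bar B_d\bar K-\bar L_d\bar C,\qquad
\Phi=\begin{bmatrix}A_d&B_d\bar K\\ \bar L_dC&F\end{bmatrix}. \label{eq:Phi}
\end{align}
Thus $\Phi$ describes the \emph{linear loop}, which has one copy, rounded coefficients, exact signals and no modulus.

We call $s^i_k=1/\Lambda^i_k$ the \emph{step} of copy $i$, and write $\bar\chi^i_k=Q_{\Lambda^i_k}(\chi^i_k)$ and $\bar y^i_k=Q_{\Lambda\Lambda^i_k}(y_k)$. The closed-loop state is $z(t)=(x(t),\chi^1_k,\dots,\chi^M_k)$ for $t\in[t_k,t_{k+1})$.

Let $g$ be the sum of $\max\{n,m,r\}$ and the largest norm of the five integer matrices encrypted above. From now on we assume
\begin{align}
G>8g^2\bar e'. \label{eq:G}
\end{align}
For given $p$, $\nu$, $\omega$ and $\bar e$, this holds for all large $G$, since $\bar e'$ is logarithmic in $G$.

\begin{Lemma}\label{lem:model}
For every realization of the encryption errors, \eqref{eq:dec} is equal to
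\begin{subequations}\label{eq:model}
\begin{align}
u^i_k&=\frac{s^i_k}{\Lambda}\Big[\frac{\Lambda}{s^i_k}\bar K\bar\chi^i_k\Big]_p,\\
\chi^i_{k+1}&=\frac{s^i_k}{\Lambda^2}\Big[\frac{\Lambda^2}{s^i_k}\big(F\bar\chi^i_k+\bar L_d\bar y^i_k\big)\Big]_p .
\end{align}
\end{subequations}
Let $P=\frac p2\max\{\Lambda^{-1},\Lambda^{-2}\}$. With or without resets, the following statements hold.
\begin{itemize}
\item[a)] $\|u^i_k\|\le Ps^i_k$ and $\|\chi^i_{k+1}\|\le Ps^i_k$.
\item[b)] If $\chi^i_k=0$ and $2\Lambda\|y_k\|<s^i_k$, then $u^i_k=0$ and $\chi^i_{k+1}=0$.
\item[c)] $\|u^i_k\|\le2\|\bar K\|\|\chi^i_k\|$, and $\|z(t)\|\le c(\|z(t_k)\|+\bar w)$ for $t\in[t_k,t_{k+1}]$, with $c$ independent of the gains $\Lambda^i_k$.
\end{itemize}
\end{Lemma}

\textit{Proof:} See Appendix A.

\section{Stability Analysis}
Subsection~\ref{sec:tools} gives two estimates that are valid in the presence of overflow. Subsection~\ref{sec:main} combines them with explicit gains, and Subsection~\ref{sec:lower} shows what predetermined gains cannot achieve. The growth rate of the plant and the decay rate of the linear loop are
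\begin{align*}
\alpha_0=\frac1h\ln^+\rho(A_d),\qquad \beta_0=-\frac1h\ln\rho(\Phi),
\end{align*}
with $\beta_0=\infty$ if $\Phi$ is nilpotent. The plant is exponentially unstable if $\alpha_0>0$.

\subsection{Growth and capture estimates}\label{sec:tools}
An overflowing copy may push the plant in the wrong direction. Our first estimate shows that it cannot raise the exponential growth rate above $\alpha_0$.

\begin{Theorem}\label{thm:growth}
Let $\alpha>\alpha_0$, and suppose that each step $s^i_k$ is nonincreasing within each epoch. There is a constant $c_0\ge1$, independent of the gains $\Lambda^i_k$, such that
\begin{align}
\|z(t)\|\le c_0e^{\alpha(t-T_j)}(\|x(T_j)\|+\bar w) \label{eq:g1}
\end{align}
for all $j$ and $t\in[T_j,T_{j+1}]$, and
\begin{align}
\|z(t)\|\le c_0e^{\alpha t}(Z+\bar w),\qquad t\ge0. \label{eq:g2}
\end{align}
\end{Theorem}

\textit{Proof:} Fix an epoch and count $k$ from its beginning. Let $k_i$ be the first index in the epoch with $2\Lambda\|y_k\|\ge s^i_k$, and let $k_i=\infty$ if there is none. By the reset and Lemma~\ref{lem:model}b), $u^i_k$ and $\chi^i_{k+1}$ vanish for $k<k_i$. For $k\ge k_i$, Lemma~\ref{lem:model}a) gives
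\begin{align}
\max\{\|u^i_k\|,\|\chi^i_{k+1}\|\}\le Ps^i_{k_i}\le2P\Lambda\|C\|\|x_{k_i}\|. \label{eq:wake}
\end{align}

Put $a=e^{\alpha h}>1$ and $X_k=a^{-k}\|x_k\|$. We have $\|A_d^l\|\le ca^l$ and $\sum_{l=k_i}^{k-1}a^{k-1-l}\le a^{k-k_i}/(a-1)$. Hence variation of constants yields
\begin{align*}
X_k\le c(X_0+\bar w)+c\sum_{i:\,k_i<k}X_{k_i}.
\end{align*}
Apply this inequality to the finite $k_i$ in increasing order, and then to an arbitrary $k$. As there are at most $M$ such indices, we get $X_k\le c(1+c)^M(X_0+\bar w)$. Together with \eqref{eq:wake} and Lemma~\ref{lem:model}c), this proves \eqref{eq:g1}.

Next, use \eqref{eq:g1} with some $\alpha'\in(\alpha_0,\alpha)$, and call its constant $c'$. Chaining the epochs, and using Lemma~\ref{lem:model}c) on $[0,h]$, we obtain
\begin{align*}
\|z(t)\|\le c(1+c')^{j+1}e^{\alpha't}(Z+\bar w)
\end{align*}
in epoch $j$. Since $j\le\log_2(t/h)$, the factor $(1+c')^{j+1}$ grows at most polynomially in $t$. It is absorbed by $e^{(\alpha-\alpha')t}$, which gives \eqref{eq:g2}. \qedbox

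For the second estimate, assume $\rho(\Phi)<1$, fix $\beta\in(0,\beta_0)$ and define
\begin{align}
S&=\sum_{l=0}^\infty e^{\beta hl}\|\Phi^l\|<\infty,\nonumber\\
E&=\max\Big\{\frac{\|B_d\bar K\|}{2}+\|B_d\|+he^{\|A\|h},\ \frac{\|F\|}{2}+\frac{\|\bar L_d\|}{2\Lambda}\Big\},\nonumber\\
R&=S(1+e^{\beta h}E),\qquad D=MP+2\Lambda\|C\|R+1,\nonumber\\
p_0&=4R\max\big\{\Lambda\|\bar K\|,\ \Lambda^2(\|F\|+\|\bar L_d\|\|C\|)\big\}. \label{eq:p0}
\end{align}
Note that $R$ and $p_0$ depend on neither $p$ nor $M$. We call an epoch \emph{regular} if, for the sampling instants in it,
\begin{align*}
e^{-\beta h}s^i_k\le s^i_{k+1}\le s^i_k\quad(i\le M),\qquad s^{i+1}_k\ge Ds^i_k\quad(i<M).
\end{align*}
The first condition is required only when both $t_k$ and $t_{k+1}$ lie in the epoch.

\begin{Theorem}\label{thm:capture}
Let $\rho(\Phi)<1$, $0<\beta<\beta_0$ and $p>p_0$. Consider a regular epoch that starts at $t_{k_0}$. Suppose that, for some copy $i$, we have $\|x_{k_0}\|\le s^i_{k_0}$, and $\bar w\le s^i_k$ throughout the epoch. Then, for every $t_k$ in the epoch,
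\begin{align}
\|z(t)\|\le c_1s^i_k,\qquad t\in[t_k,t_{k+1}], \label{eq:cap}
\end{align}
where $c_1\ge1$ is independent of the epoch, of $i$ and of the gains $\Lambda^i_k$.
\end{Theorem}

\textit{Proof:} Write $s_k=s^i_k$ and $\zeta_k=(x_k,\chi^i_k)$. We show by induction that, within the epoch,
\begin{align}
\|\zeta_k\|\le Rs_k,\qquad \chi^{i'}_k=0\ \text{ for all } i'>i. \label{eq:ind}
\end{align}
This holds at $k_0$ because of the reset and $R\ge1$. Suppose that it holds at every index $l$ with $k_0\le l\le k$, and that $t_{k+1}$ is in the epoch. For each such $l$ we examine three groups of copies.

For $i'>i$, we have $2\Lambda\|y_l\|\le2\Lambda\|C\|Rs_l<Ds_l\le s^{i'}_l$. Lemma~\ref{lem:model}b) gives $u^{i'}_l=0$ and $\chi^{i'}_{l+1}=0$.

The copies $i'<i$ may overflow. By Lemma~\ref{lem:model}a), their total input has norm at most $MPs_l/D\le s_l$.

For copy $i$, \eqref{eq:quant} gives $\|\bar\chi^i_l\|\le2Rs_l$ and $\|\bar y^i_l\|\le2\|C\|Rs_l$. Both arguments of $[\cdot]_p$ in \eqref{eq:model} therefore have norm at most $p_0/2<p/2$, and the reduction has no effect.

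It follows that $\zeta_{l+1}=\Phi\zeta_l+\eta_l$, where
\begin{align*}
\eta_l=\begin{bmatrix}B_d\bar K(\bar\chi^i_l-\chi^i_l)+B_d\sum_{i'<i}u^{i'}_l+w_l\\ F(\bar\chi^i_l-\chi^i_l)+\bar L_d(\bar y^i_l-y_l)\end{bmatrix}
\end{align*}
and $w_l=\int_0^he^{A(h-\tau)}w(t_l+\tau)d\tau$. By \eqref{eq:quant} and $\bar w\le s_l$, we have $\|\eta_l\|\le Es_l$. Regularity gives $s_l\le e^{\beta h(k+1-l)}s_{k+1}$, so
\begin{align*}
\|\zeta_{k+1}\|&\le\|\Phi^{k+1-k_0}\|s_{k_0}+E\sum_{l=k_0}^{k}\|\Phi^{k-l}\|s_l\\
&\le(S+e^{\beta h}ES)s_{k+1}=Rs_{k+1}.
\end{align*}
This proves \eqref{eq:ind}.

For $i'<i$, the state $\chi^{i'}_k$ is zero at $k_0$, and afterwards its norm is at most $Ps^{i'}_{k-1}\le s_{k-1}\le e^{\beta h}s_k$. Hence $\|z(t_k)\|\le\max\{R,e^{\beta h}\}s_k$, and Lemma~\ref{lem:model}c) gives \eqref{eq:cap}. \qedbox

\subsection{Stability analysis of the closed-loop system}\label{sec:main}
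For real numbers $\mu_1<\dots<\mu_M$, consider the gains
\begin{align}
\Lambda^i_k=\exp(\beta t_k-\mu_iT_j),\qquad t_k\in[T_j,T_{j+1}). \label{eq:gains}
\end{align}
Within an epoch all copies zoom in at rate $\beta$. At the next epoch, those with $\mu_i>0$ jump back to a coarser step. Our main result is as follows.

\begin{Theorem}\label{thm:main}
Assume that $\rho(\Phi)<1$. Choose $\alpha>\alpha_0$ and $0<\sigma<\beta<\beta_0$. Let $p>p_0$, with $p_0$ given by \eqref{eq:p0}, and let $G$ satisfy \eqref{eq:G}. Then the loop \eqref{eq:plant}, \eqref{eq:enc}, \eqref{eq:dec} with resets has the following properties.
\begin{itemize}
\item[1)] \emph{Two copies.} Let $M=2$, $\mu_1=(\beta-\sigma)/2$, $\mu_2=\alpha+2\beta$ and $\vartheta>\mu_2/\mu_1$. With the gains \eqref{eq:gains}, the loop is $(\sigma,\kappa)$-stable for some finite $\kappa$.

\item[2)] \emph{One copy.} Suppose that $\delta=(\beta-\alpha-2\sigma)/2$ is positive. Let $M=1$, $\mu_1=\alpha+\beta+\delta$ and $\vartheta=\lceil\mu_1/\delta\rceil$. With the gains \eqref{eq:gains}, the loop is $(\sigma,\kappa)$-stable for
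\begin{align*}
\kappa=1+(\alpha+\sigma)\vartheta^2/\delta.
\end{align*}
This remains true if the resets are omitted.

\item[3)] \emph{Many copies.} Let $\delta=(\beta-\sigma)/8$, $\vartheta=2$, $M=2N+1$ and $\mu_i=(i-N-1)\delta$, where the integer $N$ satisfies
\begin{align}
N\ge\max\Big\{\frac{2(\alpha+\beta)}{\delta}+4,\ \frac{2(\alpha+\sigma)(\alpha+\beta)}{\delta^2}\Big\}. \label{eq:N}
\end{align}
With the gains \eqref{eq:gains}, the loop is $(\sigma,\kappa)$-stable for
\begin{align*}
\kappa=1+\frac{2(\alpha+\sigma)(\alpha+\beta)}{N\delta^2}.
\end{align*}

\item[4)] \emph{Bounded gains.} Let $M=2$ and $\vartheta>2+\alpha/\beta$. For every $\Lambda_*>0$ there are predetermined gains $\Lambda^i_k\le\Lambda_*$ such that, for all $z(0)$ and all disturbances with $\bar w\le1/\Lambda_*$,
\begin{align*}
\|z(t)\|\le c/\Lambda_*\quad\text{for all } t\ge c\big(1+\ln(1+\Lambda_*Z)\big).
\end{align*}
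The constant $c$ does not depend on $\Lambda_*$.
\end{itemize}
\end{Theorem}

\textit{Proof:} See Appendix B.

\begin{Remark}\label{rem:compare}
The hypotheses of \cite[Theorem 3]{nguyen} serve to establish the dissipation inequality \cite[(23)]{nguyen}. When the rounding errors of the signals are set to zero, that inequality says that a positive definite quadratic form strictly decreases along $\zeta_{k+1}=\Phi\zeta_k$. Every design certified in this way thus has $\rho(\Phi)<1$, and statements 1), 3) and 4) apply to it with the same $h$, $K$, $L$ and $\Lambda$. Parameters for statement 2) exist exactly when $\beta_0>\alpha_0$, which is automatic if $A$ has no eigenvalue with positive real part.
\end{Remark}

\begin{Remark}
The constant in \eqref{eq:def} may depend on $M$ and $p$. It refers to a loop started at $t=0$ together with its gains, and we do not claim uniformity over later starting times. As in \cite{nguyen}, the plant side works with real numbers and re-encrypts the observer state at every step. The modulus $q$, and with it the size of every message and of the server's memory, is fixed.
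\end{Remark}

\subsection{Limits of predetermined gains}\label{sec:lower}
The next theorem uses only the form of the decoded input,
\begin{align}
u^i_k=\frac{v^i_k}{\Lambda\Lambda^i_k},\qquad v^i_k\in\big(\Zbb\cap[-p/2,p/2)\big)^m. \label{eq:any}
\end{align}
The vectors $v^i_k$ may be arbitrary functions of $x(0)$. The result therefore also covers nonlinear controllers with unlimited memory and exact knowledge of the state.

\begin{Theorem}\label{thm:lower}
Consider \eqref{eq:plant} with $w=0$ and $u(t)=\sum_{i=1}^Mu^i_k$ on $[t_k,t_{k+1})$, where \eqref{eq:any} holds with predetermined gains.
\begin{itemize}
\item[1)] If $\rho(A_d)\ge1$ and $x(t)\to0$ for every $x(0)$, then
\begin{align}
\sum_{k=0}^\infty\sum_{i=1}^M\frac{e^{-\alpha_0t_k}}{\Lambda^i_k}=\infty. \label{eq:nec}
\end{align}
\item[2)] Let $\alpha_0>0$, $\sigma\ge0$ and $\kappa\ge1$. Suppose that there is $\bar c\ge1$ such that
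\begin{align}
\max\{\|x_k\|,\|u^i_k\|\}\le\bar c\,e^{-\sigma t_k}\|x(0)\|^\kappa \label{eq:hyp}
\end{align}
for all $i$, $k$ and $\|x(0)\|\ge1$. Then
\begin{align}
\kappa-1\ge\min\Big\{1,\ \frac{(\alpha_0+\sigma)h}{4mM\ln p}\Big\}. \label{eq:lower}
\end{align}
\end{itemize}
\end{Theorem}

\textit{Proof:} See Appendix C.

If $\alpha_0>0$, every sequence with $\sum_k\Lambda_k^{-2}<\infty$ violates \eqref{eq:nec}, and so does every nondecreasing sequence. Some gain must return to exponentially small values infinitely often, as happens in Theorem~\ref{thm:main}. Inequality \eqref{eq:lower} excludes $\kappa=1$, and the final theorem shows that its order is exact.

\begin{Theorem}\label{thm:opt}
Let $(A_d,B_d)$ be controllable, let $(A_d,C)$ be observable, and let $\alpha_0>0$ and $\sigma>0$. Let $\kappa^\star(M,p)$ be the infimum of all $\kappa$ for which a loop with at most $M$ copies and plaintext modulus $p$ is $(\sigma,\kappa)$-stable, over all choices of $K$, $L$, $\Lambda$, $G$, $\vartheta$ and predetermined gains. There are positive constants $c_-$, $c_+$ and $p_1$, depending only on $A,B,C,h$ and $\sigma$, such that
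\begin{align*}
\frac{c_-}{M\ln p}\le\kappa^\star(M,p)-1\le\frac{c_+}{M\ln p}
\end{align*}
for all $M\ge1$ and $p\ge p_1$. The upper bound also holds when $\alpha_0=0$.
\end{Theorem}

\textit{Proof:} See Appendix D.

In particular, for such plants a single copy achieves any prescribed rate $\sigma$ once $K$, $L$, $\Lambda$ and the modulus are chosen suitably.

\section{Evaluation}
We apply the results analytically to two plants.

First, let $\dot x=x+u$, $y=x$ and $h=\ln2$, so that $x_{k+1}=2x_k+u_k$ and $\alpha_0=1$. The choice $K=-2$, $L=2$, $\Lambda=1$ gives
\begin{align*}
\Phi=\begin{bmatrix}2&-2\\2&-2\end{bmatrix},\qquad\Phi^2=0.
\end{align*}
For $\beta=2$ we find $S=17$, $E=2+2\ln2$, $R<248$ and $p_0=16R<2^{12}$. Take $p=2^{12}$ and one copy. Any gains with $\Lambda_k\ge1$ give $|u_k|\le2048$, so every solution with $|x(0)|>2048$ diverges. On the other hand, statement 2) of Theorem~\ref{thm:main} with $\alpha=5/4$ and $\sigma=1/4$ gives $\delta=1/8$, $\vartheta=27$ and
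\begin{align*}
\log_2\Lambda_k=2k-27^{j+1}/8,\qquad 27^j\le k<27^{j+1}.
\end{align*}
With these gains and the same 12-bit plaintexts, every solution is $O(e^{-t/4})$.

The guaranteed transient is very large, since the formula gives $\kappa=8749$. Statement 3) lowers the exponent to $1+204/N$ for $N\ge204$, whereas \eqref{eq:lower} reads $\kappa\ge1+5/(192M)$. The orders in $M$ agree, but the constants are far apart.

Second, consider the DC motor of \cite[Section V]{nguyen}. Its matrix $A$ is block triangular, with a zero eigenvalue and a $2\times2$ block of negative trace and positive determinant. Hence $\rho(A_d)=1$ and $\alpha_0=0$. The gains $\Lambda_k=k^2$, $k\ge1$, used there violate \eqref{eq:nec}. For each finite modulus, they therefore fail to remove sufficiently large initial angle errors. Since $\alpha_0=0$, statement 2) of Theorem~\ref{thm:main} applies to every design for this motor with $\rho(\Phi)<1$. For $p>p_0$, replacing $k^2$ by \eqref{eq:gains} makes the same encrypted controller globally asymptotically stabilizing.

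\section{Conclusions}
We showed that an encrypted observer-based controller can globally stabilize a continuous-time linear plant with a fixed modulus and gains chosen in advance. Two copies suffice whenever the linear loop is Schur stable and the modulus is large enough, and one copy suffices when in addition $\beta_0>\alpha_0$. For exponentially unstable plants with a controllable and observable sampled model, the optimal overshoot exponent is $1+\Theta(1/(M\log p))$ for large $p$. We have not determined whether one copy can serve every given design with $0<\beta_0\le\alpha_0$. The sharp constant in Theorem~\ref{thm:opt} and the removal of re-encryption also remain open.

\section*{Appendix}

\subsection{Proof of Lemma \ref{lem:model}}
Suppose that a ciphertext vector has error norm at most $b$, where $b\ge\bar e'$. By \eqref{eq:prod}, its product with any of the five encrypted matrices has error norm at most $gb$. Fresh ciphertexts have error at most $\bar e\le\bar e'$. Thus $\mathbf{u}^i_k$ has error at most $g\bar e'$, and $\hat{\boldsymbol{\chi}}^i_{k+1}$ has error at most
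\begin{align*}
\big(g+g^2+g(1+g)\big)\bar e'\le4g^2\bar e'<G/2.
\end{align*}
Decryption therefore returns the residues of the encrypted integers. These integers are $\rnd{\Lambda K}\rnd{\Lambda^i_k\chi^i_k}$ and
\begin{align*}
\Lambda^2F\rnd{\Lambda^i_k\chi^i_k}+\rnd{\Lambda L_d}\rnd{\Lambda\Lambda^i_ky_k},
\end{align*}
where $\Lambda^2F=\rnd{\Lambda^2A_d}+\rnd{\Lambda B_d}\rnd{\Lambda K}-\rnd{\Lambda L_d}\rnd{\Lambda C}$. This is \eqref{eq:model}.

Statement a) follows from $|[a]_p|\le p/2$. Under the hypotheses of b), both $\bar\chi^i_k$ and $\bar y^i_k$ vanish. For c), the inequality $|[a]_p|\le|a|$ and \eqref{eq:quant} give the bound on $u^i_k$, as well as
\begin{align*}
\|\chi^i_{k+1}\|\le2\|F\|\|\chi^i_k\|+2\|\bar L_d\|\|C\|\|x_k\|.
\end{align*}
Integrating \eqref{eq:plant} over one sampling interval bounds $x(t)$. A reset preserves all of these bounds. \qedbox

\subsection{Proof of Theorem \ref{thm:main}}
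In statements 1)--3) we have $w=0$. By Lemma~\ref{lem:model}c) we may assume $Z>0$. The gains \eqref{eq:gains} satisfy the hypothesis of Theorem~\ref{thm:growth}. Since $s^{i+1}_k/s^i_k=e^{(\mu_{i+1}-\mu_i)T_j}$, all but finitely many epochs are regular, and all are regular if $M=1$. Put $c_2=c_1e^{\beta h}$. In a regular epoch $j$, Theorem~\ref{thm:capture} gives the implication
\begin{align}
&\|x(T_j)\|\le e^{(\mu_i-\beta)T_j}\nonumber\\
&\quad\Longrightarrow\quad\|z(t)\|\le c_2e^{\mu_iT_j-\beta t}\ \text{ on }[T_j,T_{j+1}]. \label{eq:imp}
\end{align}

\emph{Statement 1).} Since $\mu_2/\vartheta<\mu_1$, there is $j_1\ge1$, independent of $Z$, such that for all $j\ge j_1$ the epochs $j-1$ and $j$ are regular and $c_2e^{\mu_2T_{j-1}}\le e^{\mu_1T_j}$. Let $j\ge j_1$ satisfy $\beta T_{j-1}\ge\ln(c_0Z)$. By \eqref{eq:g2},
\begin{align*}
\|x(T_{j-1})\|\le e^{(\alpha+\beta)T_{j-1}}=e^{(\mu_2-\beta)T_{j-1}}.
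\end{align*}
Applying \eqref{eq:imp} to copy 2 in epoch $j-1$, we obtain
\begin{align*}
\|x(T_j)\|\le c_2e^{\mu_2T_{j-1}-\beta T_j}\le e^{(\mu_1-\beta)T_j}.
\end{align*}
Hence \eqref{eq:imp} applies to copy 1 in epoch $j$. As $T_j\le t$ there, it gives $\|z(t)\|\le c_2e^{-\sigma't}$ with $\sigma'=\beta-\mu_1>\sigma$.

Every $t$ in epoch $j$ satisfies $t<\vartheta^2T_{j-1}$. The last estimate therefore holds for all $t\ge c+(\vartheta^2/\beta)\ln^+Z$. Lemma~\ref{lem:interp} and \eqref{eq:g2} complete the proof.

\emph{Statement 2).} Put $\sigma'=(\beta-\alpha-\delta)/2=\sigma+\delta/2$. Let $j\ge1$ satisfy $\delta T_{j-1}\ge\ln(c_0Z)$. Since $\mu_1-\beta=\alpha+\delta$, \eqref{eq:g2} shows that the hypothesis of \eqref{eq:imp} holds in both epochs $j-1$ and $j$. From epoch $j-1$ and $\mu_1/\vartheta\le\delta$ we get
\begin{align*}
\|x(T_j)\|\le c_2e^{(\delta-\beta)T_j}.
\end{align*}
Let $t$ lie in epoch $j$. If $t\le2T_j$, then \eqref{eq:g1} and $\alpha+\beta>\delta$ give
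\begin{align*}
\|z(t)\|\le c_0c_2e^{\alpha t-(\alpha+\beta-\delta)T_j}\le c_0c_2e^{-\sigma't}.
\end{align*}
If $t\ge2T_j$, then \eqref{eq:imp} gives
\begin{align*}
\|z(t)\|\le c_2e^{(\mu_1/2-\beta)t}=c_2e^{-\sigma't}.
\end{align*}
Thus Lemma~\ref{lem:interp} applies with $b=\vartheta^2/\delta$. Since $1/(\sigma'-\sigma)=2/\delta\le b$, it yields the stated $\kappa$.

Now omit the resets. At $t_k=T_j$ with $j\geq1$, Lemma~\ref{lem:model}a) gives
\begin{align*}
\Lambda^1_k\|\chi^1_k\|\le Ps^1_{k-1}/s^1_k=Pe^{\beta h-\mu_1(T_j-T_{j-1})}.
\end{align*}
This is less than $1/2$ for all $j\ge j_2$, where $j_2\ge2$ is independent of $Z$. Then $\bar\chi^1_k=0$, and \eqref{eq:model} depends on $\chi^1_k$ only through $\bar\chi^1_k$. So from $T_{j_2}$ on, the solution agrees with one of the loop with resets, except for the value of $\chi^1_k$ held on $[T_j,T_j+h)$. By Lemma~\ref{lem:model}c), that value has norm at most $c\|z(T_j-h)\|$, and $\|z(t)\|\le cZ$ on $[0,T_{j_2}]$. Hence \eqref{eq:g2} and the argument above, restricted to $j>j_2$, remain valid with larger constants.

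\emph{Statement 3).} Let $\ell=\ln Z$, and let $j_1$ be the least index with $e^{\delta T_{j_1}}\ge\max\{D,c_0,c_2\}$. All epochs $j\ge j_1$ are regular. Let $J$ be the least $j\ge j_1$ with $N\delta T_j\ge2|\ell|$. Since $\vartheta=2$,
\begin{align}
T_J\le T_{j_1}+4|\ell|/(N\delta). \label{eq:TJ}
\end{align}
For $j\ge J$ define $Y_j=\ell+(\alpha+\beta)T_J+2\delta T_j$. We claim that
\begin{align}
\|x(T_j)\|\le e^{Y_j-\beta T_j},\qquad j\ge J. \label{eq:Y}
\end{align}
For $j=J$ this follows from \eqref{eq:g2} and $c_0\le e^{\delta T_J}$. Assume that it holds for some $j\ge J$. By the choice of $J$ and \eqref{eq:N},
\begin{align*}
|Y_j|\le(N\delta/2+\alpha+\beta+2\delta)T_j\le N\delta T_j.
\end{align*}
The numbers $\mu_i$ are all the multiples of $\delta$ in $[-N\delta,N\delta]$. So some copy $i$ satisfies $Y_j\le\mu_iT_j\le Y_j+\delta T_j$. For this copy, \eqref{eq:imp} and $c_2\le e^{\delta T_j}$ give
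\begin{align}
\|z(t)\|\le e^{Y_j+2\delta T_j-\beta t}=e^{Y_{j+1}-\beta t} \label{eq:Y2}
\end{align}
on $[T_j,T_{j+1}]$. Taking $t=T_{j+1}$ completes the induction.

In epoch $j$ we have $Y_{j+1}\le\ell+(\alpha+\beta)T_J+4\delta t$. As $\beta=\sigma+8\delta$, \eqref{eq:Y2} implies
\begin{align*}
e^{\sigma t}\|z(t)\|\le Ze^{(\alpha+\beta)T_J-4\delta t},\qquad t\ge T_J.
\end{align*}
Let $\tau=(\alpha+\beta)T_J/(4\delta)$, and note that $\tau\ge T_J$. For $t\ge\tau$ the right-hand side is at most $Z$. For $t\le\tau$, \eqref{eq:g2} and \eqref{eq:TJ} give
\begin{align*}
e^{\sigma t}\|z(t)\|\le c_0Ze^{(\alpha+\sigma)\tau}\le cZe^{\varepsilon|\ell|},
\end{align*}
where $\varepsilon=(\alpha+\sigma)(\alpha+\beta)/(N\delta^2)$. Hence $e^{\sigma t}\|z(t)\|\le c\max\{Z^{1+\varepsilon},Z^{1-\varepsilon}\}$ for all $t\geq0$. By \eqref{eq:N} we have $\varepsilon\le1/2$, so $1-\varepsilon\ge1/(1+2\varepsilon)$. This is \eqref{eq:def} with $\kappa=1+2\varepsilon$.

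\emph{Statement 4).} Put $s_*=1/\Lambda_*$. In epoch $j$, use the steps
\begin{align*}
s^1_k&=s_*\max\{1,\ c_1De^{-\beta(t_k-T_j)}\},\\
s^2_k&=Ds_*\max\{1,\ e^{(\alpha+\beta)T_j}e^{-\beta(t_k-T_j)}\}.
\end{align*}
Both are at least $s_*\ge\bar w$, and both satisfy the first condition of regularity in every epoch. The second condition holds once $e^{(\alpha+\beta)T_j}\ge c_1D$. Since $\vartheta\beta>\alpha+2\beta$, the last step of copy 2 in epoch $j$ equals $Ds_*$ for large $j$. Let both properties hold for $j\ge j_1$, where $j_1$ is independent of $Z$ and $s_*$.

Take $j\ge j_1$ with $\beta T_j\ge\ln\big(c_0(1+\Lambda_*Z)\big)$. By \eqref{eq:g2}, $\|x(T_j)\|\le s_*e^{(\alpha+\beta)T_j}$, so Theorem~\ref{thm:capture} applies to copy 2 in epoch $j$. It gives $\|x(T_{j+1})\|\le c_1Ds_*$, which is the first step of copy 1 in epoch $j+1$. Applying Theorem~\ref{thm:capture} to that copy gives $\|z(t)\|\le c_1^2Ds_*$ throughout epoch $j+1$. These epochs cover all $t\ge c(1+\ln(1+\Lambda_*Z))$. \qedbox

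\subsection{Proof of Theorem \ref{thm:lower}}
In both statements $A$ has an eigenvalue $\lambda$ with $\mathrm{Re}\,\lambda=\alpha_0$. Choose a complex row vector $\psi$ with $\psi A=\lambda\psi$ and a real vector $x^\circ$, scaled so that $\|x^\circ\|=1$ and $\psi x^\circ=1$. For $x(0)=\theta x^\circ$ and every $\bar k\ge1$, the sampled dynamics give
\begin{align}
\theta=e^{-\lambda t_{\bar k}}\psi x_{\bar k}-\sum_{k<\bar k}\sum_{i=1}^Me^{-\lambda t_{k+1}}\psi B_du^i_k. \label{eq:theta}
\end{align}

\emph{Statement 1).} As $\bar k\to\infty$, the first term tends to zero. By \eqref{eq:any}, $|\theta|$ is then at most a constant multiple of the series in \eqref{eq:nec}. Since $\theta$ is arbitrary, the series diverges.

\emph{Statement 2).} We may assume $\kappa<2$. Fix $\varepsilon\in(\kappa-1,1)$, and put
\begin{align*}
a=e^{(\alpha_0+\sigma)h}>1,\qquad b^i_k=\frac{e^{\sigma t_k}}{\Lambda\Lambda^i_k}.
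\end{align*}
For $\ell>0$ define a horizon and a band of scales,
\begin{align*}
\bar k(\ell)=\Big\lceil\frac{2\varepsilon\ell}{\ln a}\Big\rceil,\qquad
\mathcal{I}(\ell)=\big[e^{(1-\varepsilon)\ell},\ 4\bar c\,e^{(1+\varepsilon)\ell}\big].
\end{align*}
Let $\mathcal{N}(\ell)$ be the number of pairs $(i,k)$ with $k<\bar k(\ell)$ and $b^i_k\in\mathcal{I}(\ell)$. Because the gains are predetermined, this set of pairs does not depend on $x(0)$.

Consider \eqref{eq:theta} for $\theta\in[e^\ell,2e^\ell]$ and $\bar k=\bar k(\ell)$. The constants below do not depend on $\ell$.
\begin{itemize}
\item By \eqref{eq:hyp}, the first term has magnitude at most $ca^{-\bar k}e^{(1+\varepsilon)\ell}\le ce^{(1-\varepsilon)\ell}$.
\item Also by \eqref{eq:hyp}, $b^i_k\|v^i_k\|\le4\bar c\,e^{(1+\varepsilon)\ell}$. The integer vector $v^i_k$ therefore vanishes if $b^i_k$ lies above $\mathcal{I}(\ell)$.
\item The term $(i,k)$ has magnitude at most $ca^{-k}b^i_k$. The terms with $b^i_k$ below $\mathcal{I}(\ell)$ thus contribute at most $ce^{(1-\varepsilon)\ell}$ in total.
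\item The sum of the remaining terms takes at most $p^{m\mathcal{N}(\ell)}$ values as $\theta$ varies.
\end{itemize}
Consequently an interval of length $e^\ell$ is covered by $p^{m\mathcal{N}(\ell)}$ discs of radius $ce^{(1-\varepsilon)\ell}$. Comparing lengths gives
\begin{align}
m\mathcal{N}(\ell)\ln p\ge\varepsilon\ell-c. \label{eq:count}
\end{align}

Now fix $0<\gamma<(1-\varepsilon)/(1+\varepsilon)$ and an integer $J\geq1$. For large $\ell$, the bands $\mathcal{I}(\gamma^l\ell)$ with $0\le l<J$ are pairwise disjoint. All pairs counted for them have $k<\bar k(\ell)$, so $\sum_{l<J}\mathcal{N}(\gamma^l\ell)\le M\bar k(\ell)$. Sum \eqref{eq:count} over these bands, divide by $\varepsilon\ell$ and let $\ell\to\infty$. The result is
\begin{align*}
\frac{2mM\ln p}{\ln a}\ge\sum_{l<J}\gamma^l.
\end{align*}
As $J\to\infty$ and $\gamma\to(1-\varepsilon)/(1+\varepsilon)$, the right-hand side tends to $(1+\varepsilon)/(2\varepsilon)$. Hence $\varepsilon\ge\ln a/(4mM\ln p)$. Letting $\varepsilon$ decrease to $\kappa-1$ proves \eqref{eq:lower}. \qedbox

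\subsection{Proof of Theorem \ref{thm:opt}}
\emph{Lower bound.} Start a $(\sigma,\kappa)$-stable loop with zero observer states. By Lemma~\ref{lem:model}c) it satisfies \eqref{eq:hyp}, so \eqref{eq:lower} holds. For large $p$, the minimum in \eqref{eq:lower} is its second entry for every $M$.

\emph{Upper bound.} In this part the constants depend only on $A,B,C,h$ and $\sigma$. The matrix $\Gamma$ commutes with $A_d$, so it is a left factor of the controllability matrix of $(A_d,B_d)$ and is invertible. We can therefore choose $K$ and $L$ such that $A_d+B_dK$ and $A_d-L_dC$ are nilpotent.

Let $\Phi_\infty$ be the matrix \eqref{eq:Phi} formed with unrounded coefficients. In the coordinates $(x,x-\chi)$ it is block triangular with these two diagonal blocks, so $\Phi_\infty^{2n}=0$. For $\Lambda\ge1$ we have $\|\Phi-\Phi_\infty\|\le c/\Lambda$, and $E$, $\|F\|$, $\|\bar K\|$ and $\|\bar L_d\|$ are bounded uniformly in $\Lambda$.

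Given $\beta>0$, put $b=e^{\beta h}$ and define the norm
\begin{align*}
\|\zeta\|_b=\sum_{l=0}^{2n-1}(4b)^l\|\Phi_\infty^l\zeta\|.
\end{align*}
Then $\|\zeta\|\le\|\zeta\|_b\le cb^{2n-1}\|\zeta\|$ and $\|\Phi_\infty\zeta\|_b\le\|\zeta\|_b/(4b)$. Hence, for some $c'\ge1$,
\begin{align*}
\|\Phi\zeta\|_b\le\Big(\frac1{4b}+\frac{c'b^{2n-1}}{\Lambda}\Big)\|\zeta\|_b.
\end{align*}
With $\Lambda=4c'b^{2n}$ the factor equals $1/(2b)$. It follows that $\beta<\beta_0$, $S\le cb^{2n-1}$ and $R\le cb^{2n}$. By \eqref{eq:p0}, $p_0\le c_3e^{6n\beta h}$ with $c_3$ independent of $\beta$.

Given a large $p$, take $\alpha=\alpha_0+\sigma$ and $\beta=\ln(p/(2c_3))/(6nh)$, so that $p>p_0$. Choose $G$ according to \eqref{eq:G}. If $p_1$ is large enough, then for all $p\ge p_1$,
\begin{align*}
\beta\ge\frac{\ln p}{12nh},\qquad\beta\ge2(\alpha+2\sigma).
\end{align*}

If $M<343$, use statement 2) of Theorem~\ref{thm:main}. There $\delta\ge\beta/4$ and $\vartheta\le7$, so $\kappa-1\le196(\alpha+\sigma)/\beta$.

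If $M\ge343$, use statement 3) with $N=\lfloor(M-1)/2\rfloor\ge\max\{171,M/3\}$. There $\delta\ge3\beta/32$, so $(\alpha+\beta)/\delta\le16$ and $(\alpha+\sigma)/\delta\le16/3$. Thus \eqref{eq:N} holds, and $\kappa-1\le342(\alpha+\sigma)/(N\beta)$.

In both cases $\kappa-1\le c_+/(M\ln p)$. \qedbox

\end{document}
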